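# Characterizing the Expressivity of Looped Fixed-Precision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Cotterell showed that fixed-precision transformers with soft attention, strict future masking and no positional encodings recognize exactly LTL[P], a logic too weak to identify the last symbol of a string. We determine what the same model recognizes when its layers are applied repeatedly. If the loop converges and its answer does not depend on the initial hidden state, nothing is gained. Each condition alone allows much more. Convergence is equivalent to a linear number of loops. Independence of the initial state gives exactly the languages of one-way cellular automata, which include PSPACE-complete problems. Requiring a unique equilibrium gives exactly LTL[P,F], so the future operator appears despite the mask. Finally, every regular language outside LTL[P] takes linearly many loops from the standard initial state. From an arbitrary one, $N\log N\cdots(\log^{(k)}N)^2$ loops suffice and $N\log N\cdots\log^{(k)}N$ do not, for every $k$ and up to constant factors.

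## 1 Introduction

Li and Cotterell [1] characterize an idealized fixed-precision transformer by the temporal logic LTL[P] and by partially ordered automata. Later work has varied the attention window [2], the positional encoding [3] and the arithmetic [4], while keeping depth fixed.

Many architectures instead feed the output of their layers back in. Their designers seek three properties: the iteration should converge [5], its equilibrium should be unique [6], and its result should be *path-independent*, that is, unaffected by the initial hidden state [7, 8]. Existing characterizations of looped transformers [9, 10] let precision, width or padding grow with the input, and do not ask what these properties cost.

We answer that question for the model of [1], with nothing growing but the number of loops. Table 1 summarizes the results.

| Condition on the loop | Languages | Theorem |
|---|---|---|
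| $o(N)$ loops | LTL[P] | 1 |
| Convergent and path-independent | LTL[P] | 1 |
| Convergent, with a unique equilibrium | LTL[P] | 1 |
| Unique equilibrium | LTL[P,F] | 2 |
| Convergent | Those decided in $O(N)$ loops | 3 |
| Path-independent, or no condition | One-way cellular automata | 4 |

*Table 1: Overview of the characterizations.*

The lower bounds rest on the fact that only boundedly many positions can be heard in one loop. The constructions must therefore make positions take turns. This is difficult because no position can learn anything about those to its right, and a path-independent model cannot trust its stored state. We build a self-repairing schedule whose cost nearly matches a Kraft-type lower bound (Theorem 5).

## 2 Background

### 2.1 Strings and Temporal Logic

For $w\in\Sigma^*$ of length $N$, let $x=w\,\mathrm{EOS}$, a string over $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$. We call its positions **cells**.

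Formulas of LTL[P,F] are built from symbol tests, Boolean connectives and two operators. $\mathbf P\psi$ holds at a position if $\psi$ holds strictly earlier, and $\mathbf F\psi$ holds if $\psi$ holds strictly later. LTL[P] omits $\mathbf F$. A formula defines the set of $w$ for which it holds at position $N+1$ of $x$.

**Fact 1** [1, Theorem 4.1]. A language is definable in LTL[P] if and only if it has a partially ordered DFA (PODFA), that is, a DFA whose only cycles are self-loops.

**Fact 2** [11, 12, 13]. A language is definable in LTL[P,F] if and only if it and its complement are finite unions of monomials $\Sigma_0^*a_1\Sigma_1^*\cdots a_j\Sigma_j^*$, where $\Sigma_i\subseteq\Sigma$ and $a_i\in\Sigma$.

### 2.2 Iterated Transducers

An **iterated transducer** has a finite state set $S$, accepting states $A\subseteq S$, a map $\iota:\overline\Sigma\to S$, and a finite memory with initial value $\mu_1$. A **configuration** assigns a state $s_n$ to each cell. One step computes new states $s'_n$ by fixed functions $f$ and $g$:

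$$s'_n=f(\mu_n,x_n,s_n),\qquad \mu_{n+1}=g(\mu_n,x_n,s_n).\tag{1}$$

The **standard start** is $s_n=\iota(x_n)$. The **verdict** of a configuration is whether $s_{N+1}\in A$. An **equilibrium** is a configuration that a step leaves unchanged.

**Definition.** Such a system

- **decides** $L$ in $T(N)\ge1$ steps if, from the standard start on any $w$ of length $N$, its verdict at every time $t\ge T(N)$ says whether $w\in L$;
- does so **path-independently** if the same holds from every initial configuration;
- is **convergent** if every run from the standard start reaches an equilibrium;
- is **well-posed** if every input $w\,\mathrm{EOS}$ has exactly one equilibrium. It then **defines** the set of $w$ whose equilibrium accepts.

When $T$ is not mentioned, any bound is allowed.

A **one-way cellular automaton** (OCA) updates all cells simultaneously by a rule $s'_n=\delta(s_{n-1},s_n)$, with a fixed boundary value $s_0$. It accepts if, from the standard start, its last cell ever enters $A$. The EOS cell is immaterial on nonempty strings, since its neighbor can simulate it. OCAs accept all context-free languages and some PSPACE-complete ones [14, 15].

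## 3 Looped Transformers

### 3.1 The Architecture

Let $\mathbb F$ be the finite set of floating-point values. A **looped transformer** has an embedding $e:\overline\Sigma\to\mathbb F^D$, a stack $\mathbf B$ of layers and a classification head, all as in [1]. It also has a position-wise **feedback map** $G:\overline\Sigma\times\mathbb F^D\to\mathbb F^D$. One loop is

$$\mathbf H\longmapsto\mathbf B\big(G(x,\mathbf H)\big).$$

Plain weight tying is $G(a,h)=h$, and input injection is $G(a,h)=h+e(a)$. The standard start is the embedded input, and the verdict is the head's decision at EOS. The definitions of §2.2 apply with loops as steps.

**Assumption.** We adopt the idealization of [1]: fixed precision, soft attention, strict future masking and no positional encodings. We use it only through the following fact.

**Fact 3** [1, Theorems 2.1, 3.2 and 3.3, in the position-wise form proved there]. Over any finite alphabet:

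(a) For every transformer and vector $h$, some LTL[P] formula holds exactly at the positions where the last layer outputs $h$.

(b) For any finite list of LTL[P] formulas, some transformer outputs their truth values at every position, in dedicated coordinates.

### 3.2 From Looped Transformers to Programs and Back

A **program** consists of $S,A,\iota$ and LTL[P] formulas $(\varphi_s)_{s\in S}$ over the alphabet $\overline\Sigma\times S$, exactly one of which holds at any position. In one step, each cell moves to the state whose formula it satisfies.

**Lemma 1.** *Looped transformers and programs simulate each other step for step. The simulations preserve every property defined in §2.2.*

*Proof.* See Appendix A. ∎

Let $\mathbf P\theta_1,\dots,\mathbf P\theta_m$ list the temporal subformulas of a program, where we may assume $m\ge1$. Let $\mu_n$ be the set of those true at cell $n$. Every subformula at $n$ is determined by $(\mu_n,x_n,s_n)$. A program is therefore an iterated transducer whose memory only grows:

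$$\varnothing=\mu_1\subseteq\mu_2\subseteq\cdots.\tag{2}$$

Cell $n$ **speaks** in a configuration if $\mu_{n+1}\ne\mu_n$, and is **silent** otherwise. At most $m$ cells speak at a time. Deleting a silent cell does not change the next state of any other cell.

> **Example.** A unique marker $\theta$ moves one cell to the right under the rule $\mathbf P\theta\wedge\neg\mathbf{PP}\theta$. A marker carrying a DFA state decides any regular language in $N+1$ steps. For $\{a^nb^n\}$, check the shape $a^*b^*$, and in each step cross out the first remaining $a$ and the first remaining $b$. EOS rejects permanently if it ever sees exactly one of the two letters remaining. Both programs converge.

## 4 Characterizations

### 4.1 When Looping Adds Nothing

**Theorem 1.** *The following are equivalent:*

1. *$L$ is definable in LTL[P].*
2. *A looped transformer decides $L$ in $o(N)$ loops.*
3. *A convergent looped transformer decides $L$ path-independently.*
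4. *A convergent, well-posed looped transformer defines $L$.*

*Proof.* See Appendix B. ∎

In particular, a path-independent model that recognizes even LAST $=\Sigma^*b$ must oscillate forever on some input.

### 4.2 Unique Equilibria

**Theorem 2.** *Well-posed looped transformers define exactly the LTL[P,F] languages.*

*Proof.* See Appendix C. ∎

The hidden state guesses the truth values of future formulas, and past formulas check the guesses. A failed check makes a bit oscillate, so only the correct guess is an equilibrium. By Theorem 1, plain iteration cannot always find this equilibrium unless the language is already in LTL[P].

### 4.3 Convergence

**Theorem 3.** *A language is decided by a convergent looped transformer if and only if it is decided by some looped transformer in $O(N)$ loops.*

*Proof.* See Appendix D. ∎

One cannot simply stop after $cN$ loops, since early cells do not know $N$. We instead run a separate simulation for each order of magnitude of $N$, each on its own copy of a prefix.

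### 4.4 Path Independence

Write $\log^{(k)}$ for the $k$-fold iterated binary logarithm, and put

$$\Lambda_k(N)=N\cdot\log N\cdot\log\log N\cdots\log^{(k)}N .$$

**Theorem 4.** *The following are equivalent:*

1. *A looped transformer decides $L$ path-independently.*
2. *A looped transformer decides $L$.*
3. *An iterated transducer decides $L$.*
4. *An OCA accepts $L$.*

*If the transducer takes $O(N^d)$ steps for an integer $d\ge0$, then for every $k$ assertion 1 holds with $O\big(N^d\Lambda_k(N)\log^{(k)}N\big)$ loops.*

*Proof.* See Appendix E. ∎

Fixed-precision LSTMs and future-masked hard-attention transformers [16] are transducers of the form (1). Looped soft attention thus decides everything that their looped versions decide. The next theorem shows that the overhead is nearly optimal for $d=0$.

**Theorem 5.** *Let $L$ be regular and not definable in LTL[P].*

1. *$L$ can be decided in $N+1$ loops, but not in $o(N)$ loops.*
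2. *If $L$ is decided path-independently in $T(N)$ loops, with $T$ nondecreasing, then $\sum_N 1/T(N)<\infty$.*
3. *For every $k$, $L$ can be decided path-independently in $O(\Lambda_k(N)\log^{(k)}N)$ loops, but not in $O(\Lambda_k(N))$ loops.*

*Proof.* See Appendix E.3. ∎

These costs depend on the attention mechanism. Rightmost hard attention can read the preceding cell, so each cell can recompute its DFA state from its neighbor's. That rule is convergent, well-posed and path-independent in linear time.

The classes in Theorems 1–3 increase strictly, as LAST and $\{a^nb^n\}$ show. The class in Theorem 3 lies in P, so it is strictly smaller than the class in Theorem 4 unless P = PSPACE.

## 5 Looped Transformer Language Models

An equilibrium language model must predict after every prefix, so it needs uniqueness before EOS arrives. This stronger requirement removes the gain of Theorem 2.

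**Theorem 6.** *Suppose a looped transformer has exactly one equilibrium on every nonempty string over $\Sigma$. Then there is a PODFA such that the equilibrium state at position $n$, and hence the prediction made there, depends only on $w_n$ and the PODFA's state after $w_{<n}$.*

*Proof.* Equilibria restrict to equilibria on prefixes. Let $\mu$ be the memory after the equilibrium on $u$, with $\mu=\varnothing$ for empty $u$. The equilibria on $ua$ correspond to the solutions of $s=f(\mu,a,s)$, so there is exactly one solution. The transitions $\mu\xrightarrow{a}g(\mu,a,s)$ form a DFA on the reachable memories, which is partially ordered by (2). ∎

A convergent language model, by contrast, can track any DFA with the marker of §3.2.

## A Programs

**Proof of Lemma 1.** One loop is a transformer over the alphabet $\overline\Sigma\times\mathbb F^D$ with embedding $G$. By Fact 3(a), it is a program with $S=\mathbb F^D$.

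Conversely, apply Fact 3(b) to the formulas $\varphi_s$ and $\bigvee_{s\in A}\varphi_s$, and let the head read the last of these. Define $\mathrm{dec}(h)=s$ if $\varphi_s$ is the only state formula whose coordinate in $h$ equals 1. On all other vectors, give $\mathrm{dec}$ a default value. Let $G(a,h)$ be the embedding of $(a,\mathrm{dec}(h))$, and choose $e$ with $\mathrm{dec}(e(a))=\iota(a)$.

On a fixed input, the loop now has the form $\Theta\circ\mathrm{dec}$, and the program step is $\mathrm{dec}\circ\Theta$. Hence $\mathrm{dec}$ maps runs to runs, preserves verdicts from time 1 on, and is a bijection between equilibria. One run is eventually constant exactly when the other is. ∎

We describe programs by finitely many finite registers per cell, using four operations.

- **Sequencing.** A fixed number of steps can be merged into one by substituting formulas.
- **Addressing.** The first cell satisfying $\theta$ is defined by $\theta\wedge\neg\mathbf P\theta$. If $\theta$ marks one cell, later cells read its registers through formulas $\mathbf P(\theta\wedge\psi)$. That cell can thus write to the first cell, or to all cells, at or after it with a definable property. Nesting $\mathbf P$ counts such cells up to any fixed threshold.
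- **Subsequences.** Suppose each cell holds boundedly many ordered records, of which a definable subset is selected. Any program can be run on the selected records. Replace $\mathbf P\theta$ by "$\theta$ holds at an earlier selected record of this cell, or at a selected record of an earlier cell".
- **Counters.** Base-$B$ digits, least significant first, are incremented in one step: a digit advances modulo $B$ if all earlier digits equal $B-1$. From any initial values, the first $h$ digits count modulo $B^h$.

No cell depends on later cells. We may therefore analyze a program on an infinite extension of $x$ and then restrict to the first $N+1$ cells.

## B When Looping Adds Nothing

**Lemma 2.** *If a program decides $L$ in $T(N)=o(N)$ steps, then $L$ is definable in LTL[P].*

*Proof.* Let $\tau(w)$ be the first time from which the verdict on $w$ is constant, and suppose $\tau(w)=t>0$. Delete every cell other than EOS that is silent at all times $0,\dots,t-1$. The remaining string $w'$ has length at most $mt$. By induction on time, its run up to time $t$ is the restriction of the run on $w$. Its verdict therefore changes at time $t$, so

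$$T(|w'|)\ge\tau(w')\ge t\ge|w'|/m.$$

If $\tau$ were unbounded, this would hold for infinitely many $w'$, contradicting $T(N)=o(N)$. So a fixed number of steps suffices, and sequencing gives a formula. ∎

**Lemma 3.** *Suppose a convergent program decides $L$, and all equilibria on any one input have the same verdict. Then $L$ is definable in LTL[P].*

*Proof.* For $u\in\Sigma^*$, let $\lambda(u)$ be the limit of the first $|u|$ cells from the standard start. It does not depend on what follows $u$. Let $\mu(u)$ be the memory after reading $u$ with states $\lambda(u)$. By (2), $\mu(u)\subseteq\mu(uv)$.

Suppose $\mu(u)=\mu(u')$, and write the limit on $uv\,\mathrm{EOS}$ as $\lambda(u)C$. By (1), $\lambda(u')C$ is an equilibrium on $u'v\,\mathrm{EOS}$, and it has the same verdict. By hypothesis, $uv\in L$ if and only if $u'v\in L$.

Thus $\mu(u)$ determines the Myhill–Nerode class of $u$. So $L$ is regular, and its minimal DFA changes state at most $m$ times on any string. This DFA is partially ordered, and Fact 1 applies. ∎

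**Proof of Theorem 1.** Lemma 2 gives 2 ⇒ 1. Under assertion 3, a run may start at any equilibrium, so every equilibrium has the correct verdict. Under assertion 4, there is only one equilibrium. Lemma 3 gives assertion 1 in both cases.

Conversely, a program that ignores its state and writes the value of a fixed formula satisfies assertions 2–4. ∎

## C Unique Equilibria

**Proof of Theorem 2.** Given a well-posed program, form an NFA on its memories with initial state $\varnothing$. It has a transition $\mu\xrightarrow{a}g(\mu,a,s)$ whenever $f(\mu,a,s)=s$. A memory $\mu$ is final if $f(\mu,\mathrm{EOS},s)=s$ for some $s\in A$.

This NFA accepts the strings that have an accepting equilibrium, which form $L$. By (2), its only cycles are self-loops, so $L$ is a finite union of monomials. Replacing $A$ by $S\setminus A$ gives the same conclusion for the complement. Fact 2 now applies.

Conversely, let $\psi$ be an LTL[P,F] formula. Give each cell a bit $b_\chi$ for every subformula $\mathbf F\chi$, an error bit and a verdict bit. For a subformula $\chi$, let $\chi^*$ be the LTL[P] formula obtained by replacing each outermost $\mathbf F\chi'$ by $b_{\chi'}$. A cell has a **fault** for $\chi$ if it satisfies one of

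$$\mathrm{EOS}\wedge b_\chi,\qquad (\mathbf P\neg b_\chi)\wedge(b_\chi\vee\chi^*),\qquad \neg b_\chi\wedge(\neg\mathbf P\neg b_\chi)\wedge(\mathbf P\top)\wedge\neg\chi^*.$$

Let $\ell$ be the last position satisfying $\chi^*$, or 1 if there is none. Then $\mathbf F\chi^*$ holds exactly before $\ell$.

Suppose there is no fault for $\chi$. By the first formula, there is a first position $p$ where $b_\chi$ is false. By the second, both $b_\chi$ and $\chi^*$ are false after $p$. By the third, $p=1$ or $\chi^*$ holds at $p$. Hence $p=\ell$, and $b_\chi$ agrees with $\mathbf F\chi^*$ everywhere. Conversely, that assignment has no fault for $\chi$. By induction on subformulas, the only assignment without any faults gives each $b_\chi$ the truth value of $\mathbf F\chi$.

A step keeps all bits $b_\chi$ and sets the verdict bit to $\psi^*$. It flips the error bit at faulty cells and clears it elsewhere. There is exactly one equilibrium, and its verdict is the value of $\psi$. ∎

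## D Convergence

### D.1 Private Copies of Prefixes

Fix an integer $B\ge2$. Define **leaders** $\ell_i=1+B+\dots+B^{i-1}$ and **zones** $Z_i=[\ell_i,\ell_{i+1})$ for $i\ge1$. Then

$$|Z_i|=B^i,\qquad B^{i-1}\le\ell_i<B^i.$$

Give each cell two slots, each empty or holding a symbol. A zone **lists** a string if its nonempty slots spell that string in order. It does so **tightly** if no empty slot precedes a nonempty one. Once leaders are flagged, a distinguished cell can execute the following instruction by addressing.

> **Pack.** Write your input symbol into the first empty slot of your zone at or after your own cell. Then copy the symbols in your two slots, in order, into the first empty slots of the next zone. Skip any write for which there is no slot.

**Lemma 4.** *Suppose $Z_i$ lists $x_{<\ell_i}$ tightly and $Z_{i+1}$ is empty. If the cells of $Z_i$ execute Pack from left to right, then both zones list $x_{<\ell_{i+1}}$, the second tightly.*

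*Proof.* Number the cells and slots of $Z_i$ from 0, and put $a=\ell_i-1<B^i$. By induction, cell $j$ writes its symbol into slot $\max(2j,a+j)$. These indices increase and stay below $2B^i$. Later cells write only to slots beyond those of cell $j$, so its slots are final when it copies them. Fewer than $|Z_{i+1}|$ symbols are copied in total. ∎

**Worker** $i$ occupies $Z_i\cup Z_{i+1}$. It stores the positions before $\ell_{i+1}$ in the slots of $Z_i$, and each position of $Z_{i+1}$ in that position's own cell. Every stored position has a register for a simulated state.

A cell belongs to at most two workers and keeps separate registers for its two roles. When $\ell_i$ is distinguished, a cell finds its role in worker $i$ by counting the leaders from $\ell_i$ to itself, up to three.

If EOS lies in $Z_{i+1}$, then worker $i$ holds all of $x$ in order, with the simulated EOS at the real one. The finitely many inputs with EOS in $Z_1$ are answered directly by a formula.

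### D.2 Proof of Theorem 3

Suppose a program converges. Once the cells before $n$ are constant, cell $n$ iterates a fixed map on $S$, so it becomes constant within $|S|$ further steps. The run converges within $|S|(N+1)$ steps.

Conversely, let a program $\Phi$ decide $L$ in $c(N+1)$ steps, for an integer $c\ge1$. Take $B=2$, so that $\ell_i=2^i-1$, and put $\ell_0=0$. We run two processes.

**Copying.** A marker visits cell $n$ in step $n$. That cell stamps the first two unstamped cells to its right, which by induction are $2n$ and $2n+1$. If $n$ is a leader, it flags $2n+1$ as a leader. It then executes Pack. Cell 1 counts as a leader, and simulated states are initialized by $\iota$. By Lemma 4, worker $i$ is loaded and its boundaries are flagged by step $\ell_{i+1}$.

**Simulating.** Put $R=8c$. A second marker waits $R$ steps and then spends $R$ steps on each cell. In each of these steps, the worker of the first leader at or after the marker performs one step of $\Phi$ on its stored positions.

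Worker $i$ runs while the second marker is in $(\ell_{i-1},\ell_i]$. This begins after step $R2^{i-1}>\ell_{i+1}$ and lasts $R2^{i-1}=c2^{i+2}$ steps. If EOS lies in $Z_{i+1}$, then $N+1<2^{i+2}$, so its simulated state ends with the correct verdict. Nothing changes after both markers have left the string. ∎

## E Path Independence

### E.1 A Self-Repairing Schedule

A **scheduler** is a program that ignores its input, together with a formula that holds at no more than one cell of any configuration. That cell has the **turn**.

The scheduler has **period** $q$ if there is a constant $c$ with the following property. From every initial configuration and for every $n$, from time $cq(n)$ on, cell $n$ has the turn exactly at the times in one residue class modulo $q(n)$. We require that $q$ be nondecreasing and that only finitely many primes divide its values.

> **Example.** Run a binary counter with one bit per cell, and give the turn to the first cell holding 1. This scheduler has period $2^n$.

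**Lemma 5.** *Given a scheduler of period $q$ and a prime $B$ dividing none of its values, there is a scheduler whose period on $Z_i$ is $p_i=B^iq(i)$.*

*Proof.* Each cell has a leader flag and a cursor flag. Cell 1 always counts as a leader. Initially the flags are arbitrary, and a zone means the interval from a flagged leader to just before the next one.

Run the given scheduler on the subsequence of leaders, together with a base-$B$ counter having one digit per leader. A leader is **activated** when that scheduler gives it the turn. The activation is an **opening** if its digit and those of all earlier leaders are zero.

At an activation, let $y$ be the first cell with a cursor in the leader's zone, if there is one. Erase all cursors in that zone, and then proceed as follows.

- At an opening, flag $y+1$ as a leader if $y$ exists. In any case, put a cursor on the activated leader.
- At any other activation, if $y$ exists, put a cursor on $y+1$ and remove its leader flag.

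The new scheduler gives the turn to the cell that is about to receive a cursor.

We show by induction that there are times $t_i$ from which two properties hold. First, the leaders in $[1,\ell_i]$ are exactly $\ell_1,\dots,\ell_i$. Second, for each $j<i$, the cursor of $Z_j$ visits its cells from left to right in **rounds** of $p_j$ steps, one cell per activation of $\ell_j$. We may take $t_1=0$.

From time $t_i$ on, the first $i$ leaders run the old scheduler and the counter undisturbed. After $cq(i)$ further steps, $\ell_i$ is activated every $q(i)$ steps. The first $i$ digits vanish every $B^i$ steps. Since these periods are coprime, exactly every $B^i$-th activation is an opening.

Consider one such opening. We claim that after $j$ further activations, for $0\le j<B^i$, the first cursor at or after $\ell_i$ is on $\ell_i+j$, and $(\ell_i,\ell_i+j]$ contains no leader. The opening establishes this for $j=0$, and each activation advances it. Other leaders cannot interfere. Later leaders lie beyond $\ell_i+j$ and write only at or after themselves. Earlier leaders write only in their own zones, apart from setting leader flags that are already set.

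The next opening therefore flags $\ell_i+B^i=\ell_{i+1}$, and the round repeats. That flag is never removed, because the cursor is on $\ell_{i+1}-1$ only when the next activation is an opening. Hence we may take

$$t_{i+1}=t_i+cq(i)+2p_i.$$

Since $p_{j+1}\ge2p_j$, we have $t_{i+1}=O(p_i)$. From then on, each cell of $Z_i$ has the turn every $p_i$ steps. ∎

**Lemma 6.** *For every $k\ge0$, repeated use of Lemma 5 gives a scheduler of period $O(\Lambda_k(n)\log^{(k)}n)$.*

*Proof.* Start from $q_0(n)=2^n$ and use a new odd prime each time. For $n\in Z_i$, we have $B^i\le Bn$ and $i\le1+\log_Bn$. The latter is at most $\log n$ for large $n$. Thus $q_{j+1}(n)=O(n\,q_j(\lfloor\log n\rfloor))$. This gives $q_1(n)=O(n^2)$ and, by induction, $q_{k+1}(n)=O(\Lambda_k(n)\log^{(k)}n)$. ∎

### E.2 From Transducers to Path-Independent Programs

A transducer has at most $|S|^{N+1}$ configurations on an input of length $N$. If it decides $L$ at all, it therefore does so in $|S|^{N+1}$ steps.

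**Lemma 7.** *If an iterated transducer decides $L$, then some program decides $L$ path-independently, with the time bound stated in Theorem 4.*

*Proof.* Run the scheduler of Lemma 6. The symbols $B,q,p_i$, and the terms activation, opening and round, refer to the last application of Lemma 5. Let EOS lie in $Z_I$ with $I\ge2$. After $O(p_I)$ steps, the zones $Z_1,\dots,Z_I$ and their rounds are permanently correct. We add three mechanisms.

**Refreshing the copies.** Each cell has four pairs of slots, called *inbox*, *work*, *draft* and *copy*. The inbox of $Z_1$ is always treated as empty. At an opening of $\ell_i$:

- each cell of $Z_i$ sets copy := work, and then work := inbox;
- each cell of $Z_{i+1}$ sets inbox := draft, and then empties its draft.

At every activation, the cell receiving the cursor then executes Pack, using the work slots of $Z_i$ and the draft slots of $Z_{i+1}$. Only activations of $\ell_i$ write to the registers assigned here.

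Suppose the inbox of $Z_i$ permanently lists $x_{<\ell_i}$ tightly. Then Lemma 4 applies to every later round. Within $2p_i$ steps, the copy slots of $Z_i$ and the inbox of $Z_{i+1}$ permanently list $x_{<\ell_{i+1}}$, the latter tightly. By induction, the copy in $Z_{I-1}$ is permanently correct after $O(p_I)$ steps.

**Simulating.** Worker $i$ has its own registers for symbols and simulated states. At each opening, $\ell_i$ erases the worker's markers and creates one at its own cell, carrying the transducer's initial memory. At every activation, including the opening, this marker passes over $B+1$ cells and applies (1) to the positions stored there.

The worker has $(B+1)B^i$ cells, and a round has $B^i$ activations. Each round therefore performs exactly one transducer step.

**Restarting.** A further base-$B$ counter advances at every step. Let $h_i\ge i$ be the number of its digits stored at or before $\ell_i$. If these digits are all zero when $\ell_i$ is activated, $\ell_i$ sets an alarm bit. By coprimality, this happens every $B^{h_i}$ activations, that is, every $R_i=B^{h_i-i}$ rounds.

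At an opening with the alarm set, three things happen before the marker moves. Each cell of $Z_{i+1}$ records in its verdict bit whether its simulated state in worker $i$ is accepting. The worker is reset to the standard start, using the copy slots of $Z_i$ and the input symbols of $Z_{i+1}$. The alarm is cleared.

Apart from at most one reset caused by a stale alarm, resets are exactly $R_i$ rounds apart. Suppose $R_i$ is at least the transducer's decision time on every input with EOS in $Z_{i+1}$. Then, from the third reset of worker $I-1$ after its copy becomes correct, the verdict at EOS is correct forever. The total time is $O(p_I+R_{I-1}p_{I-1})$.

It remains to place the digits. For EOS in $Z_{i+1}$, we have $N+1<B^{i+2}\le B^3\ell_i$. Let $r$ be a sufficiently large constant.

- In general, store $r$ digits in every cell. Then $R_i=B^{r\ell_i-i}\ge B^{(r-1)\ell_i}\ge|S|^{N+1}$.
- For decision time $c(N+1)^d$, store $d+1$ digits at every leader and $r$ more at cell 1. Then $R_i=B^{r+di}\ge cB^{(i+2)d}$.

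In the second case $R_{I-1}=O(N^d)$, because $B^{I-1}\le N+1$. Since $p_I$ is the period of cell $N+1$, Lemma 6 gives the stated bound. ∎

**Proof of Theorem 4.** The implication 1 ⇒ 2 is immediate, 2 ⇒ 3 follows from §3.2, and 3 ⇒ 1 follows from Lemmas 7 and 1.

For 4 ⇒ 3, an OCA step has the form (1), with the left neighbor's old state as memory. Add a bit recording whether the cell has ever accepted.

For 3 ⇒ 4, assume $|S|\ge2$. Add a base-$|S|$ counter to the transducer, with one digit per cell, initially zero and incremented in each step. A carry leaves the last cell exactly in the steps numbered by positive multiples of $|S|^{N+1}$. At those steps the verdict is correct.

An OCA pipelines this transducer. Cell $n$ performs its part of step $j$ at time $n+j-1$ and displays its outgoing memory. It stays idle until its neighbor first displays a memory, and the boundary always displays the initial one. The last cell accepts when it emits a carry while its simulated state is accepting. ∎

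### E.3 The Cost of Path Independence

**Lemma 8.** *Let $L$ be regular and not definable in LTL[P]. If a program decides $L$ path-independently in $T(N)$ steps, with $T$ nondecreasing, then $\sum_N1/T(N)<\infty$.*

*Proof.* By Fact 1, the minimal DFA has a cycle through distinct states. Let $u$ lead to this cycle, let $v$ label it, and put $y=uvvv\cdots$. There is a progression $n_j=n_0+j|v|$ of positions at which the DFA makes the same transition between two distinct states. Let $z$ distinguish those states. For $n=n_j$, exactly one of $y_{\le n}z$ and $y_{<n}z$ lies in $L$.

Run the program on $y$ from any configuration. We claim that cell $n=n_j$ speaks in every window of $T(n+|z|)$ consecutive times.

Suppose it is silent throughout such a window. Start a run on $y_{\le n}z\,\mathrm{EOS}$ with the first $n$ cells in their states from the beginning of the window, and the other cells in arbitrary states. The first $n$ cells evolve as before, so cell $n$ stays silent for $T(n+|z|)$ steps. Deleting it gives a run of that duration on $y_{<n}z\,\mathrm{EOS}$ with the same final verdict. Path independence makes both verdicts correct, a contradiction.

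At most $m$ cells speak at once. Counting over the first $t$ times gives, for every $J$,

$$\sum_{j\le J}\left\lfloor\frac{t}{T(n_j+|z|)}\right\rfloor\le mt.$$

Divide by $t$, let $t\to\infty$, and then let $J\to\infty$. We obtain $\sum_j1/T(n_j+|z|)\le m$. Since $T$ is nondecreasing and the $n_j$ form an arithmetic progression, the full series converges. ∎

**Proof of Theorem 5.** Part 1 follows from the example in §3.2 and Theorem 1. Part 2 is Lemma 8. For part 3, a transducer decides $L$ in one step, so Theorem 4 applies with $d=0$. The negative statement follows from part 2, because $\sum_N1/\Lambda_k(N)$ diverges. ∎

## F Related Work

**Looped transformers.** With growing precision, logarithmically many loops suffice for all regular languages [17]. With padding and growing precision or width, polylogarithmic looping captures circuit classes [9, 10]. Musat [18] studies constant-precision weights with a context that grows at every loop. In our model the total storage stays linear in the input. Our path independence is a version of the notion of Anil et al. [7] that constrains only the verdict. Geiping et al. [8] observe orbits in the hidden states of a randomly initialized recurrent-depth model. In the present idealization, Theorems 1 and 4 show that a path-independent model gains from looping only through such orbits.

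**Logic.** Programs are iterated modal substitutions in the sense of Kuusisto [19], specialized to linear orders. Lemma 2 adapts the witness selection of Sistla and Clarke [20]. For regular languages, its conclusion also follows from the operator-depth argument in [1, Appendix C]. The link between partially ordered NFAs and monomials in Appendix C is standard [21].

**Cellular automata and scheduling.** The equivalence 3 ⇔ 4 in Theorem 4 is essentially classical, and our private prefix copies are in the spirit of earlier simulations between one-way arrays [14, 15]. Those arrays let every cell read its neighbor at once, which a program cannot do. Path independence is a form of self-stabilization [22], and self-repairing hierarchies of constant-size processors appear in [23]. The recursion in Lemma 6 follows the pattern of Elias's codes [24] and of Bentley and Yao's unbounded search [25], where Kraft's inequality supplies the corresponding lower bound.

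## G Limitations

Our impossibility results use Fact 3(a). Nowak et al. [4] show that this fact depends on the numerical semantics: with left-to-right rounded accumulation, a fixed-depth model can exceed LTL[P]. Such a model is still a transducer of the form (1), so the OCA upper bound continues to hold. We do not claim the other upper bounds for it.

Our constructions use the feedback map as a position-wise lookup table. Path independence is required for every initial state, which is stronger than success from a random one. We have not separated the classes of Theorems 3 and 4 unconditionally. Finally, the results concern representation only, and we have not tested whether training finds these constructions.
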